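# The exact communication period of distributed PI optimization for heterogeneous linear multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rarely linear agents under a proportional-integral (PI) law may communicate and still reach optimal output consensus. With period $\Delta$, the outputs converge exponentially for all $m$-strongly convex costs with Lipschitz gradients if and only if $\lambda_NR_m(\Delta)<1$. Here $\lambda_N$ is the largest Laplacian eigenvalue and $R_m$ is explicit. This is proved for every period when $m\ge1$, and for all periods below an absolute constant when $m<1$. The Lipschitz constants play no role, and for $m=1$ the condition is $\lambda_N\Delta<2$. The worst costs are quadratic when $m\ge1/2$. When $m<1/2$ they are not quadratic, and they are generated by a cycloid.

## 1. Introduction

In optimal output consensus, a network of dynamical agents must steer its outputs to the minimizer of a sum of private costs. Kia et al. (2015) proposed a PI algorithm for single integrators. Li et al. (2021) extended it to heterogeneous linear agents with $\operatorname{rank}(C_iB_i)=q$. In both designs, each agent measures its gradient continuously but may broadcast only periodically.

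Both papers give a sufficient bound on the period. For $m$-strongly convex costs with $w$-Lipschitz gradients, the bound of Li et al. (2021) is at most $m/(\sqrt2w^3)$. Sufficient conditions for related schemes have been obtained from Lyapunov functions (Tran et al., 2019; Zhang et al., 2022; Rostami and Kia, 2026), passivity indices (Su et al., 2019; Li et al., 2020) and looped functionals (Xu et al., 2026). Exact worst-case results exist for discrete-time gradient tracking (Tian et al., 2026), which has no motion between samples. To our knowledge, the largest admissible period of the sampled PI law has not been found.

This paper asks what that period is and which costs impose it. The contributions are as follows.

1. For $m\ge1$, a necessary and sufficient condition is given for every graph and every period. It does not involve $w$, the algebraic connectivity or the output dimension.
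2. For $m<1$, the exact condition is given for all periods below an absolute constant. In particular, for large $\lambda_N$, the limit valid for all strongly convex costs is $2/\lambda_N-1/(6\lambda_N^3)+O(\lambda_N^{-5})$.
3. In this range, quadratic costs determine the limit if and only if $m\ge1/2$.

The proofs use the convexity inequalities behind the Popov and O'Shea–Zames–Falb multipliers (O'Shea, 1967; Zames and Falb, 1968), the homotopy argument of Megretski and Rantzer (1997), and lifting (Chen and Francis, 1995). Periodic orbits missed by linear tests are known in discrete time (Heath et al., 2015; Seiler and Carrasco, 2020). The new ingredients are the extremal orbit and the periodically time-varying multipliers fitted to it.

Section 2 gives preliminaries and Section 3 formulates the problem. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

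## 2. Preliminaries

### 2.1 Notations

The Euclidean norm is $|\cdot|$ and the $L^2$ norm is $\|\cdot\|$. For a signal $y$, write $y_k=y(k\Delta)$, $d_k=y_{k+1}-y_k$, and $\hat y(t)=y_k$ on $[k\Delta,(k+1)\Delta)$. The subscripts $i,j$ refer to agents and $k$ to samples. Integrals and sums without limits are over $\mathbb R$ and $\mathbb Z$. The constant $C$ may change from line to line.

### 2.2 Graph Theory

A connected undirected graph with $N\ge2$ nodes and weights $a_{ij}$ has a symmetric Laplacian $L$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We also write $L$ for $L\otimes I_q$. Its pseudoinverse is $L^+$, and $\Pi=LL^+$.

## 3. Problem Formulation

Consider agents $\dot x_i=A_ix_i+B_iu_i$ with outputs $y_i=C_ix_i\in\mathbb R^q$ and costs $f_i$. Let $y^*$ minimize $\sum_if_i$.

**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** Each $f_i$ is $m$-strongly convex, $m>0$, and $\nabla f_i$ is $w$-Lipschitz for some $w$.

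**Assumption 3.** $\operatorname{rank}(C_iB_i)=q$ for every $i$.

Choose gains with $C_iB_iK_{\alpha_i}=C_iA_i$ and $C_iB_iK_{\beta_i}=I_q$. The periodic controller of Li et al. (2021) is
$$u_i=-K_{\alpha_i}x_i-K_{\beta_i}\Big(\nabla f_i(y_i)+\sum_ja_{ij}(\hat y_i-\hat y_j)+\eta_i\Big),\qquad \dot\eta_i=\sum_ja_{ij}(\hat y_i-\hat y_j),$$
with $\eta_i(0)=0$. As in that paper, convergence refers to $(y,\eta)$. After shifting the equilibrium $y_i=y^*$, $\eta_i=-\nabla f_i(y^*)$ to the origin, the closed loop is
$$\dot y+my+\nabla\Phi(y)+L\hat y+\eta=0,\qquad\dot\eta=L\hat y,\qquad\eta\in\operatorname{range}L.\tag{1}$$
Here $\Phi$ is convex with Lipschitz gradient, $\Phi(0)=0$ and $\nabla\Phi(0)=0$.

**Definition 1.** The period $\Delta$ is *$m$-admissible* if (1) is globally exponentially stable for all costs satisfying Assumption 2, whatever $w$ is.

A *test pair* is a pair $(y,\eta)$ of compactly supported $H^1$ functions on $\mathbb R$ with $\dot\eta=L\hat y$. Its *residual* $\varepsilon$ is the left side of the first equation in (1).

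**Lemma 1.** *Suppose there is a constant $C$ such that, for every $\Phi$ as above and every test pair,*
$$\|\dot y\|^2\le C\|\varepsilon\|\,\|y\|_{H^1}.\tag{2}$$
*Then $\Delta$ is $m$-admissible.*

**Proof.** Below, constants may depend on $w$. Put $E=\|\varepsilon\|+\|\dot y\|$. Solving the residual equation for $\eta$ gives $\|\eta(\cdot+\Delta)-\eta\|\le CE$. This difference equals $\Delta Ly$ up to an error of norm at most $C\|\dot y\|$. Hence $\|\Pi y\|\le CE$.

Let $G=my+\nabla\Phi(y)$. Since $(I-\Pi)G=(I-\Pi)(\varepsilon-\dot y)$,
$$m|y|^2\le y^\top G\le w|y||\Pi y|+|y||\varepsilon-\dot y|.$$
Thus $\|y\|\le CE$, and (2) yields $\|y\|_{H^1}+\|\eta\|_{H^1}\le C\|\varepsilon\|$.

Now take a solution of (1) on $[0,n\Delta]$ and put $X_k=(y_k,\eta_k)$. Extend $y$ piecewise linearly through
$$y_{-2}=0,\quad y_{-1}=L^+\eta_0/\Delta,\quad y_{n+1}=-y_n-L^+\eta_n/\Delta,\quad y_{n+2}=0.$$
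This produces a test pair whose residual vanishes on $[0,n\Delta]$. Therefore
$$\sum_{k=0}^n|X_k|^2\le K(|X_0|^2+|X_n|^2),\tag{3}$$
with $K$ independent of $n$ and dependent on $\Phi$ only through $w$.

If all costs have Hessian $m'I$, the period map in a mode $\lambda>0$ of $L$ is
$$\begin{pmatrix}e^{-m'\Delta}-\lambda(c_1+c_2)&-c_1\\ \lambda\Delta&1\end{pmatrix},\qquad c_1=\frac{1-e^{-m'\Delta}}{m'},\quad c_2=\frac{\Delta-c_1}{m'}.\tag{4}$$
As $m'\to\infty$, its eigenvalues tend to $0$ and $1$. Its characteristic polynomial equals $\lambda\Delta c_1>0$ at $1$, so it is stable for large $m'$. The mode $\lambda=0$ is always stable. Fix such an $m'\ge m$ and put $\Phi_s=s\Phi+(1-s)(m'-m)|y|^2/2$ for $s\in[0,1]$. One constant $K$ in (3) serves all $s$.

Suppose the system with $\Phi_s$ is exponentially stable. Letting $n\to\infty$ in (3), from each starting index, gives $(n+1)|X_n|^2\le K^2|X_0|^2$. Fix $n\ge16K^2$, so that $|X_n|\le|X_0|/4$. By Grönwall's inequality, replacing $s$ by $s'$ changes $X_n$ by at most $C_n|s-s'||X_0|$. So stability holds whenever $|s-s'|\le1/(4C_n)$. Finitely many steps lead from $s=0$ to $s=1$. ∎

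## 4. Main Results

Assumptions 1 and 3 hold throughout. For $m\ge1/2$, define
$$R_m(\Delta)=\frac{\Delta}{2m}+\frac{m-1}{m^2}\tanh\frac{m\Delta}{2}.\tag{5}$$
For $m<1/2$ and $\Delta<\pi$, define $R_m$ through a parameter $\beta\in(0,\pi/4)$. Put $c=\cos^{-2}\beta$, and let $\alpha\in[0,\beta)$ satisfy $\cos\alpha=\min\{1,\cos\beta/\sqrt{2m}\}$. Then
$$\begin{aligned}\Delta&=\frac2m\operatorname{artanh}(\tan\alpha)+4c\int_\alpha^\beta\cos^2\theta\,d\theta,\\ R_m(\Delta)&=\frac{2\operatorname{artanh}(\tan\alpha)-\tan\alpha}{2m^2}+2c^2\int_\alpha^\beta\cos^2\theta\cos2\theta\,d\theta.\end{aligned}\tag{6}$$
The first expression is at least $4\beta$ and tends to $0$ with $\beta$. It is strictly increasing in $\beta$, because for $\alpha>0$ its partial derivative in $\alpha$ is $\frac2m(\sec2\alpha-1)\ge0$. So $\Delta$ determines $\beta$.

When $m\le\frac12\cos^2\beta$, we have $\alpha=0$, and (6) does not depend on $m$. This case defines $R_0$:
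$$\Delta=\frac{2\beta+\sin2\beta}{\cos^2\beta},\qquad R_0(\Delta)=\frac{\beta+\sin2\beta+\frac14\sin4\beta}{2\cos^4\beta}.\tag{7}$$

### 4.1 Sustained Oscillations

**Lemma 2.** *Let $R=R_m(\Delta)$. There is an odd Lipschitz function $g$ with $g'\ge m$ for which*
$$\dot Y=-g(Y)+W(t),\qquad W(t)=1+t-\Delta/2,\tag{8}$$
*has a solution with $Y(0)=-R$ and $Y(\Delta)=R$. If $m<1$, then $\dot Y>0$, and the function $P$ defined by*
$$P(Y(t))=\dot Y(t)^{-1}\exp\int_0^tg'(Y(s))\,ds$$
*satisfies $P(r)\ge P(-r)$ on $[0,R]$, with equality wherever $g(r)\ne mr$. If also $\Delta\le1$, then $g'\le1$.*

**Proof.** Use $W$ as the time variable.

*Linear arcs.* Let $g(r)=mr$. On an interval of length $\tau$ with midpoint $S$, the solution that runs from some $-r$ to $r$ has
$$r=\frac\tau{2m}+\frac{mS-1}{m^2}\tanh\frac{m\tau}2,\qquad v_\pm=S\pm\Big(\frac1m-S\Big)\tanh\frac{m\tau}2,\tag{9}$$
where $v_\pm$ are its speeds at $\pm r$.

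Suppose $\frac1{2m}\le S<\frac1m$. The solution is then increasing and convex. So the midpoint $S'$ of the two times at which it crosses inner levels $\pm r'$ satisfies $S'\ge S$. Applying (9) to that subinterval, of length $\tau'$, gives $v_+/v_-\le e^{m\tau'}$. This says $P(r')\ge P(-r')$, with equality if $S'=1/(2m)$. Taking $S=1$ and $\tau=\Delta$ proves the lemma for $m\ge1/2$.

*Cycloid arcs.* Let $m<1/2$. If $\alpha>0$, start with the linear arc having $S=1/(2m)=c\cos^2\alpha$ and $\tau=\frac2m\operatorname{artanh}(\tan\alpha)$. Its amplitude $r_0$ is the first term of $R_m$ in (6). If $\alpha=0$, put $r_0=0$. For $\alpha\le\theta\le\beta$, set
$$r=r_0+2c^2\int_\alpha^\theta\cos^2\vartheta\cos2\vartheta\,d\vartheta,\qquad g(r)=mr_0+c(\theta-\alpha),$$
$$v_\pm=c\cos\theta(\cos\theta\pm\sin\theta),\qquad W_\pm=v_\pm\pm g(r).$$
These data match the linear arc at $\theta=\alpha$. Differentiation gives $dr/d\theta=2v_+v_-$ and $dW_\pm/d\theta=\pm2v_\mp$. Hence $Y=\pm r$ at time $W_\pm$ solves (8).

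The midpoint of $[W_-,W_+]$ is $c\cos^2\theta$, and its length has derivative $4c\cos^2\theta$. Thus the half-length and the midpoint trace a cycloid. At $\theta=\beta$, the midpoint is $1$, the length is $\Delta$ and $r=R$.

On this arc, $g'=1/(2c\cos^2\theta\cos2\theta)$ is strictly increasing in $\theta$. It is at least $1/(2c\cos^2\alpha)\ge m$, and at most $1/(2\cos2\beta)$, which is below $1$ when $\Delta\le1$. Both $\int_{W_-}^{W_+}g'(Y)\,dW$ and $\ln(v_+/v_-)$ have derivative $2/\cos2\theta$, and they agree at $\theta=\alpha$. So $P(r)=P(-r)$ on the arc. Finally, extend $g$ as an odd function with slope $m$ beyond $R$. ∎

**Theorem 1.** *If $\lambda_NR_m(\Delta)\ge1$, there are costs satisfying Assumption 2 for which the closed loop has a nonconstant $2\Delta$-periodic output with $\eta(0)=0$. For $m\ge1/2$, the costs can be taken quadratic.*

**Proof.** Replace $g(r)$ in (8) by $g(r)+sr$ with $s\ge0$. The map $Y(0)\mapsto-Y(\Delta)$ is a contraction. Its fixed point is continuous in $s$, equals $-R_m(\Delta)$ at $s=0$, and tends to $0$ as $s\to\infty$. Choose $s$ so that the fixed point is $-1/\lambda_N$, and call the new function $g$.

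Let $Z(t)=\Delta/2-t$ on $[0,\Delta]$. Extend $Y$ and $Z$ so that they change sign after each period. Then $\dot Y=-g(Y)-\lambda_N\hat Y-Z$ and $\dot Z=\lambda_N\hat Y$.

Take an eigenvector $\xi\in\mathbb R^N$ for $\lambda_N$. For $q=1$, define $f_i'(y)=\xi_ig(y/\xi_i)+\xi_i\Delta/2$ if $\xi_i\ne0$, and $f_i'(y)=my$ otherwise. Then $y_i=\xi_iY$ and $\eta_i=\xi_i(Z-\Delta/2)$ solve the closed loop with $\eta(0)=0$. The required $y_i(0)$ is attainable because $C_i$ has full row rank. For $q>1$, use quadratic costs in the other coordinates. ∎

### 4.2 Costs with $m\ge1$

**Theorem 2.** *Let $m\ge1$. A period $\Delta$ is $m$-admissible if and only if*
$$\lambda_N\Big(\frac{\Delta}{2m}+\frac{m-1}{m^2}\tanh\frac{m\Delta}{2}\Big)<1.$$

**Proof.** Necessity is Theorem 1. For sufficiency, we verify (2). Fix a test pair and put $\varphi=\nabla\Phi(y)$, $R=R_m(\Delta)$ and $T=\tanh(m\Delta/2)$. All filters below are at rest in the remote past.

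*Step 1: a convexity inequality.* Let $\dot z=-mz-\varphi$ and
$$V(t)=m\int_{-\infty}^te^{-m(t-s)}\big[\Phi(y(t))-\Phi(y(s))-\varphi(s)^\top(y(t)-y(s))\big]ds.$$
Then $V\ge0$ and $\dot V=-mV-\dot z^\top\dot y$. Also $V\ge mz^\top y$, because $\Phi\ge0$ and $\varphi^\top y\ge\Phi(y)$.

On $[0,\Delta)$, define
$$a(t)=\frac{1+(m-1)(1+T)e^{-mt}}m,\qquad\rho=\frac1a,\qquad\gamma=m\big(\rho(\Delta^-)-\rho(0)\big)\ge0,$$
and extend $a,\rho$ periodically. We have $\int_0^\Delta a=2R$, and $\dot\rho\le m\rho$ between samples. Integrating $(\rho V)'\le-\rho\dot z^\top\dot y$ over each interval and summing gives
$$\int\rho\,\dot z^\top\dot y+\gamma\sum z_k^\top y_k\le0.\tag{10}$$
Let $\dot\zeta+m\zeta=\varepsilon-\varphi$. Since $\|\zeta-z\|_{H^1}\le C\|\varepsilon\|$,
$$Q:=\int\rho\,\dot\zeta^\top\dot y+\gamma\sum\zeta_k^\top y_k\le C\|\varepsilon\|\|y\|_{H^1}.$$
It remains to bound $Q$ below by a positive multiple of $\|\dot y\|^2$.

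*Step 2: one mode.* Since $\varepsilon-\varphi=\dot y+my+L\hat y+\eta$, the form $Q$ splits over an orthonormal eigenbasis of $L$. For $\lambda=0$, we have $\zeta=y$ and the bound is immediate.

For $\lambda>0$, write $\zeta=y+\lambda x$. Then $\ddot x+m\dot x=y_k$ on the $k$th interval, and $\dot x$ jumps by $d_{k-1}$ at $k\Delta$. Decompose $y_k=l_k+h_k$ using the stable recursion $l_{k+1}-l_k=T(h_k+h_{k+1})$. Solving for $\dot x$ gives
$$\dot x=ay_k-(a-1/m)l_k.$$
Summation by parts gives
$$\sum y_kd_k=-\frac12\sum d_k^2,\qquad-\sum l_kd_k=\frac{T+T^2}2\sum(h_k+h_{k+1})^2\ge0.\tag{11}$$
With $\chi=\cot(\omega/2)$, the Fourier transforms of the sampled sequences satisfy
$$l=\frac{-\mathrm i\chi T}{1-\mathrm i\chi T}\,y,\qquad x=-(1+\mathrm i\chi)\Big(Ry-\frac{(m-1)T}{m^2}\,l\Big).$$
By Parseval's identity,
$$\sum\zeta_ky_k=(1-\lambda R)\sum y_k^2+\frac{\lambda(m-1)(1+T)}{m^2}\sum l_k^2.\tag{12}$$

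*Step 3: the lower bound.* Let $\kappa=1-\rho/m\ge0$, and let $\bar\kappa$ be its mean with respect to $a\,dt$. The oscillation of $\kappa$ is $\delta=\gamma/m^2$, and $\delta\le\kappa(0)\le(m-1)(1+T)$.

On the $k$th interval, write $\dot y=ad_k/(2R)+\tilde v$, so that $\tilde v$ has integral zero. Over this interval,
$$\int\rho\dot\zeta\dot y=\frac{d_k^2}{2R}+\int\rho\tilde v^2+\lambda y_kd_k-\lambda\bar\kappa l_kd_k-\lambda l_k\int(\kappa-\bar\kappa)\tilde v.$$
The last term has modulus at most $\frac12\int\rho\tilde v^2+\lambda^2R\delta^2l_k^2$. Since $\lambda R<1$, (12) gives $\gamma\sum\zeta_ky_k\ge\lambda^2R\delta^2\sum l_k^2$. Summing and using (11), the contribution of this mode to $Q$ is at least
$$\frac{1-\lambda R}{2R}\sum d_k^2+\frac12\int\rho\tilde v^2.$$
This dominates a positive multiple of $\|\dot y\|^2$. Lemma 1 completes the proof. ∎

**Remark 1.** For $m\ge1/2$, knowing $w$ cannot enlarge the limit. With $m'=m$, the characteristic polynomial of (4) equals $2(1+e^{-m\Delta})(1-\lambda R_m)$ at $-1$. So identical quadratic costs already lose exponential stability at the limit.

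**Remark 2.** For $m<1$ and any graph, $\lambda_N\Delta<2m$ is sufficient. Repeat Step 1 with filter pole $1$, $\rho=1$ and $\gamma=0$. Then $\zeta=y+\eta-(1-m)\tilde y$, where $\dot{\tilde y}+\tilde y=y$, and $Q\ge(m-\lambda_N\Delta/2)\|\dot y\|^2$.

### 4.3 Costs with $m<1$

For $m<1$, the weight $\rho$ above would jump in the wrong direction. We use instead a multiplier that compares times at which the extremal orbit takes the same value.

**Theorem 3.** *There is an absolute constant $\Delta_0\in(0,1]$ such that, for all $0<m<1$, a period $\Delta\le\Delta_0$ is $m$-admissible if and only if $\lambda_NR_m(\Delta)<1$.*

**Proof.** Again only (2) must be verified. All $O(\cdot)$ and $o(1)$ terms refer to $\Delta\to0$ and are uniform in $m$.

Measure time in units of $\Delta$, and multiply $\eta,\Phi,\varepsilon$ by $\Delta$. In the mode $\lambda$, with $A=\Delta\lambda$, the linear part of the residual is
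$$u(y)=\dot y+\Delta my+A\hat y+\eta,\qquad\dot\eta=\Delta A\hat y.$$
The hypothesis is $A<A_*:=\Delta/R_m(\Delta)$.

Rescale Lemma 2 accordingly, so that $Y$ runs from $-1$ to $1$ on $[0,1]$. Then
$$\dot Y=-g(Y)+W,\qquad W=A_*\big(1+\Delta(t-\tfrac12)\big),\qquad\Delta m\le g'\le\Delta.$$
It follows that $A_*$ and $\dot Y$ are $2+O(\Delta)$. Normalize $P(-1)=1$ and put $p=\dot YP(Y)$, so that $\dot p=g'(Y)p$. Since $(\ln P(Y))'=2g'(Y)-\Delta A_*/\dot Y$, we have $P'=O(\Delta)$.

*Step 1: the multiplier.* Define the involution $\sigma$ of $[0,1]$ by $Y(\sigma(t))=-Y(t)$. Put
$$\delta=\sigma(t)-t,\quad\psi=\frac{P(Y)+P(-Y)}2,\quad\kappa=\dot Y\,\frac{P(Y)-P(-Y)}{4Y},\quad\mu=\frac{\dot Y}5+\frac{\dot\psi}2,$$
and extend these four functions with period $1$. The extension of $\psi$ is continuous. Moreover $\psi=1+O(\Delta)$, $\mu=\frac25+O(\Delta)$ and $0\le\kappa=O(\Delta)$.

With $\Lambda(s)=\max\{0,1-|s|/2\}$, let
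$$E_0y(t)=\sum_{n\text{ even}}\Lambda(\delta(t)+n)\,y(t+\delta(t)+n),$$
and define $E_1$ by the same sum over odd $n$. Both are averaging operators that fix affine functions. The multiplier is
$$My=\psi\Big(\dot y+\frac{y(t)-y(t+2)}2\Big)+\mu(y-E_1y)+\kappa(y-E_0y).$$
It annihilates affine functions.

For a periodic weight $\nu$, put $\nu^\sigma=(\nu\circ\sigma)|\sigma'|$ on $[0,1]$ and extend it periodically. Then $\kappa^\sigma=\kappa$ and $\mu-\mu^\sigma=\dot\psi$. Since $\delta\circ\sigma=-\delta$, a change of variables gives $\int\nu\chi\,E_\iota F=\int\nu^\sigma F\,E_\iota\chi$ for $\iota=0,1$. Integrating the term $\psi\dot F$ by parts, we obtain
$$\int\chi\,MF=0\qquad\text{for affine }\chi\text{ and compactly supported }F\in H^1.\tag{13}$$
Convexity gives $\nabla\Phi(y)^\top My\ge M(\Phi\circ y)$ pointwise. Hence $\int\nabla\Phi(y)^\top My\ge0$.

For scalar compactly supported $y$, put $Q_A(y)=\int u(y)\,My$, with $\eta=\Delta A\int_{-\infty}^t\hat y$. For a test pair, the sum of $Q_A$ over the modes is at most $\int\varepsilon^\top My\le C\|\varepsilon\|\|\dot y\|$. Since $Q_A$ is affine in $A$, it suffices to prove
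$$Q_0(y)\ge c_0\|\dot y\|^2\ \text{ for some }c_0>0,\qquad Q_{A_*}(y)\ge0.\tag{14}$$

*Step 2: the case $A=0$.* Let $v=\dot y$. Writing differences of $y$ as integrals of $v$ gives
$$My=\mathcal Tv:=\psi v-\int K(\cdot,s)v(s)\,ds.$$
The kernel $K$ is bounded, is invariant under simultaneous integer shifts, and vanishes for $|t-s|>2$. We have $\mathcal T1=0$. By (13), $\mathcal T^*1$ and $\mathcal T^*t$ are constant. The first constant is zero, since $\mathcal T^*1$ and $\mathcal T1$ have the same mean over a period.

For $t<s<t+2$, we have $K(t,s)\ge\psi(t)/2$ and $K(s,t)\ge-\mu(s)-\kappa(s)$. Thus, for small $\Delta$,
$$\int v\,\mathcal Tv=\frac12\iint K(t,s)(v(t)-v(s))^2\ge\frac1{40}\iint_{t<s<t+2}(v(t)-v(s))^2.$$
Applying (13) to $F=y^2/2$ gives $\int y\,My\ge\frac14\int\psi\,(y(t+2)-y(t))^2$. Finally,
$$2v(t)=\int_t^{t+2}(v(t)-v(s))\,ds+y(t+2)-y(t).$$
These three facts prove the first inequality in (14).

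*Step 3: lifting.* Put $U=u(y)-v$. Then $\mathcal T^*U(s)=\int K(t,s)(U(s)-U(t))\,dt$. For $|t-s|\le2$, the difference $U(s)-U(t)$ equals $\Delta A(s-t)y(s)$ plus an integral of $v$ over $[s-3,s+3]$ against a bounded kernel. The first part contributes $\Delta A(\mathcal T^*t)\int y\dot y=0$ to $Q_A$. Hence
$$Q_A(y)=\int\psi v^2+\iint\mathcal N(s,r)v(s)v(r)\,ds\,dr.$$
The kernel $\mathcal N$ is real, symmetric, bounded, invariant under simultaneous integer shifts, and supported in $|s-r|\le3$.

Let $z=e^{\mathrm i\omega}$, and call a signal *$z$-periodic* if a unit time shift multiplies it by $z$. For $z$-periodic $v$, define the Hermitian form
$$\mathcal Q_A(z)[v]=\int_0^1\psi|v|^2+\int_0^1\!\!\int\mathcal N(s,r)\overline{v(s)}v(r)\,dr\,ds$$
on $L^2(0,1)$. It is a trigonometric polynomial in $\omega$ of bounded degree. The calculation above also shows that it equals $\operatorname{Re}\int_0^1\bar u\,My$ whenever $y$ and $\eta$ are $z$-periodic. By Parseval's identity, it suffices to show that $\mathcal Q(z):=\mathcal Q_{A_*}(z)$ is nonnegative for every $z$.

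As $\Delta\to0$, the weight $\psi$ converges uniformly, and $K$ and $\mathcal N$ converge boundedly and in measure over a period. So the coefficients of $\mathcal Q$ converge in operator norm. The limit $\mathcal Q^0$ has
$$u=\dot y+2\hat y,\quad\psi=1,\quad\kappa=0,\quad\mu=\tfrac25,\quad E_1y(t)=(1-t)y(-t)+t\,y(2-t)\ \text{ on }[0,1].$$

*Step 4: the limit form.* Let $z\ne1$. On $[0,1]$, write $y=y_0+td+b(t)$ with $b(0)=b(1)=0$, and put $e=(1+\bar z)d$. Then $u=y_0+y_1+\dot b$. In this step, integrals and norms are over $[0,1]$.

The term $\dot y$ of $M$ contributes $\|\dot b\|^2$. The shift term contributes
$$\tfrac12\cos^2\tfrac\omega2\,|e|^2+\tfrac12\operatorname{Re}\Big[(\bar z+1-z+z^2)\,e\int\bar b\Big]+\tfrac12\operatorname{Re}\Big[(1-z^2)\int\dot{\bar b}\,b\Big].$$
The last integral is purely imaginary. By Wirtinger's inequality, its modulus is at most $\|\dot b\|^2/(2\pi)$.

Put $B_\pm(t)=b(t)\pm\bar z\,b(1-t)$. Then $u(t)-u(-t)=e+\dot B_+$ and $y(t)-y(-t)=te+B_-$. The term with $E_1$ therefore contributes
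$$\tfrac25\operatorname{Re}\int(1-t)\overline{(e+\dot B_+)}(te+B_-)=\tfrac{|e|^2}{15}+\tfrac25\operatorname{Re}\Big[e\int\bar b\,\big(t+z(1-3t)\big)+\int(1-t)\dot{\bar B}_+B_-\Big].$$
We have $|B_-|^2\le t(1-t)\|\dot B_-\|^2$ and $\|\dot B_+\|^2+\|\dot B_-\|^2=4\|\dot b\|^2$. So the last integral has modulus at most $2\|\dot b\|^2/\sqrt{20}$. Together, the terms quadratic in $b$ are at least $0.74\|\dot b\|^2$.

The mixed terms equal $\operatorname{Re}\,e\int\bar b\,(\gamma_0+\gamma_1(t-\frac12))$, where
$$\gamma_0=\tfrac12(\bar z+z^2)+0.7(1-z),\qquad\gamma_1=0.4(1-3z).$$
Here $|\gamma_0|^2=\cos^2\frac{3\omega}2+1.96\sin^2\frac\omega2\le9\cos^2\frac\omega2+1.96$ and $|\gamma_1|^2\le2.56$. After integration by parts, the mixed terms are bounded in modulus by
$$|e|\,\|\dot b\|\Big(\frac{|\gamma_0|^2}{12}+\frac{|\gamma_1|^2}{720}\Big)^{1/2}\le0.7\|\dot b\|^2+\big(0.27\cos^2\tfrac\omega2+0.06\big)|e|^2.$$
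Adding all contributions gives
$$\mathcal Q^0(z)[d+\dot b]\ge\tfrac1{150}\big(|1+z|^2|d|^2+\|\dot b\|^2\big).\tag{15}$$
By continuity, (15) also holds at $z=1$.

*Step 5: an exact null vector.* The bound (15) degenerates at $z=-1$. We show that $\dot Y$ lies in the kernel of $\mathcal Q(-1)$ for every small $\Delta$. Integrals are again over $[0,1]$.

Extend $Y$ antiperiodically, and let $\chi$ be any real antiperiodic function that is locally $H^1$. On $[0,1]$,
$$u(\chi)=\dot\chi+\Delta m\chi-W\chi(1),\qquad M\chi=\psi\dot\chi+\mu(\chi+\chi\circ\sigma)+\kappa(\chi-\chi\circ\sigma).$$
Let $\phi(r)=g(r)-\Delta mr$. Then $u(Y)=-\phi(Y)$ and $MY=\psi\dot Y+2\kappa Y=p$. By Lemma 2, $\kappa\phi(Y)=0$ and $\kappa\phi'(Y)=0$ almost everywhere. Using $\mu-\mu^\sigma=\dot\psi$ and the oddness of $\phi$,
$$\int u(Y)M\chi=-\int\phi(Y)(\psi\chi)'=\int\phi'(Y)\,p\,\chi.$$
Since $\dot p=g'(Y)p$, it follows that
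$$\int u(\chi)MY+\int u(Y)M\chi=\chi(1)\Big(p(0)+p(1)-\int Wp\Big).$$
For $\chi=Y$, the left side is $-2\int\phi(Y)\psi\dot Y$. This vanishes because $\psi$ is an even function of $Y$. So the bracket is zero, and the left side vanishes for every $\chi$, as claimed.

*Step 6: conclusion.* Write $v=d\dot Y/2+\tilde v$ with $\int_0^1\tilde v=0$. Then
$$\mathcal Q(z)[v]=q_1(\omega)|d|^2+2\operatorname{Re}\big(\bar d\,q_2(\omega)\tilde v\big)+\mathcal Q(z)[\tilde v].$$
The scalar $q_1$ and the functional $q_2$ are trigonometric polynomials of bounded degree. Their coefficients differ by $o(1)$ from those of the corresponding expansion of $\mathcal Q^0(z)[d+\tilde v]$.

By Step 5, $q_1(\pi)=0$ and $q_2(\pi)=0$. Since $\mathcal N$ is real, $q_1$ is even, so its zero at $\pi$ is double. The limits have the same zeros. Hence
$$\big|\mathcal Q(z)[v]-\mathcal Q^0(z)[d+\tilde v]\big|\le o(1)\big(|1+z|^2|d|^2+\|\tilde v\|^2\big).$$
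By (15), for all $\Delta$ below an absolute constant,
$$\mathcal Q(z)[v]\ge\tfrac1{300}\big(|1+z|^2|d|^2+\|\tilde v\|^2\big).\tag{16}$$
This proves (14), and Lemma 1 applies. ∎

**Corollary 1.** *Let $\Delta\le\Delta_0$. The controller converges exponentially for all strongly convex costs with Lipschitz gradients if and only if $\lambda_NR_0(\Delta)<1$.*

**Proof.** Any such costs satisfy Assumption 2 for all sufficiently small $m$, and then $R_m(\Delta)=R_0(\Delta)$. Apply Theorem 3. ∎

Expanding (7) gives $R_0(\Delta)=\Delta/2+\Delta^3/96+O(\Delta^5)$, which yields the expansion in the Introduction. Since $R_m(\Delta)=\Delta/2+O(\Delta^2)$ uniformly for $m<1$, Theorem 3 locates the limit on every graph whose $\lambda_N$ exceeds an absolute constant.

**Corollary 2.** *Let $m<1/2$, $\Delta\le\Delta_0$ and $\lambda_NR_m(\Delta)=1$. Then (1) is exponentially stable for all quadratic costs satisfying Assumption 2, even with different Hessians, although $\Delta$ is not $m$-admissible.*

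**Proof.** Use the scaling of Theorem 3 and let $\Phi=\frac12y^\top Hy$ with $H\succeq0$. Suppose the period map has an eigenvalue $z$ with $|z|=1$, and take a corresponding nonzero $z$-periodic solution.

Steps 1 and 2 apply equally over one period. The sum of $\mathcal Q_A(z)[\dot y]$ over the modes equals $-\operatorname{Re}\int_0^1\bar y^\top HMy\le0$, so every term vanishes. If $\dot y=0$, the solution is an equilibrium and hence zero.

Otherwise, (14) and (16) force $z=-1$ and $y=\xi Y$, with $\xi\ne0$ in the top eigenspace of $L$. Then $H\xi\,Y=\phi(Y)\xi$, so $\phi$ is linear on $[-1,1]$. This is impossible, because $g'$ is strictly increasing on the cycloid arc.

Thus no $H\succeq0$ gives an eigenvalue on the unit circle. These matrices form a connected set, and large multiples of $I$ are stable by (4). Hence all are stable. The last assertion is Theorem 1. ∎

## 5. Examples

The following values are evaluated from the formulas; they are not simulations.

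**Example 1.** A cycle of six agents with unit weights has $\lambda_N=4$. For $m=1$ and $w=10$, Theorem 2 of Li et al. (2021) guarantees periods up to about $2.8\times10^{-4}$. Theorem 2 above gives the exact limit $0.5$ for every $w$. The limit rises to about $0.521$ for $m=2$ and $3.2$ for $m=10$. By Theorem 1, the period $0.498$ fails for some costs with small $m$.

**Example 2.** The difference between cycloid and quadratic costs is numerically small. At $\Delta=2$, (7) gives $R_0\approx1.0765$, while the maximum of the right side of (5) over all $m>0$ is about $1.0763$. Its significance is that, for $m<1/2$, an eigenvalue test over quadratic costs does not certify global convergence.

## 6. Conclusions

The periodic PI controller converges for all $m$-strongly convex costs exactly when $\lambda_NR_m(\Delta)<1$. This has been proved for all periods when $m\ge1$, and for $\Delta\le\Delta_0$ when $m<1$. The limit is independent of the smoothness of the costs. It is imposed by quadratic costs for $m\ge1/2$ and by costs built from a cycloid for $m<1/2$.

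The constant $\Delta_0$ has not been evaluated. For $m<1$ and $\Delta>\Delta_0$, only Theorem 1 and Remark 2 are established here. Closing that gap and treating asynchronous broadcasts are left for future work.
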